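# Coupled sampling for log-concave decision-dependent distributions: from Wasserstein sensitivity to sharp moment and sample-path bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coupled sampling speeds up zeroth-order optimization with decision-dependent distributions, but its analysis presupposes a simulator whose sample paths are Lipschitz in the decision. We determine how much of this property follows from Wasserstein sensitivity, a condition on the marginals alone, when the distributions are log-concave. We first show that the exact diffusion sampler, driven by the same Brownian path at all decisions, turns $W_p$-sensitivity into Lipschitz continuity in $L^p$ for every $1<p<\infty$. The loss is a dimension-free factor $\mathcal O(p^2/(p-1))$. Under $W_\infty$-sensitivity, its sample paths have local modulus of continuity $\delta\log(1/\delta)$ with a square-integrable constant. We then prove that no simulator improves either order, already for two decision variables and nearly Gaussian planar distributions. In particular, even $W_\infty$-sensitivity does not imply the pathwise Lipschitz assumption. Finally, for Lipschitz losses and with access to this sampler, $W_2$-sensitivity suffices for the sample complexities $\mathcal O(d^2\epsilon^{-4})$ under first-order smoothness and $\mathcal O(d^2\epsilon^{-3.5})$ under additional second-order smoothness.

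**Keywords** Decision-dependent distributions, coupled sampling, Wasserstein sensitivity, stochastic localization, zeroth-order optimization

## 1 Introduction

This paper concerns the nonconvex problem

$$\min_{x\in\mathbb R^d}\quad F(x):=\mathbb E_{\xi\sim\mathcal D(x)}[f(x,\xi)],\tag{1.1}$$

where the law $\mathcal D(x)$ of $\xi\in\mathbb R^m$ responds to the decision. With independent evaluations of $f$, an $\epsilon$-stationary point can be found from $\mathcal O(d^2\epsilon^{-6})$ samples under first-order smoothness [11] and $\mathcal O(d^2\epsilon^{-4.5})$ under second-order smoothness [19]. Lian, Shi and Wang [17] reduce these bounds to $\mathcal O(d^2\epsilon^{-4})$ and $\mathcal O(d^2\epsilon^{-3.5})$ by coupled sampling. They use a *latent source*, that is, a random element $\zeta$ and a jointly measurable map $T$ with $T(x,\zeta)\sim\mathcal D(x)$ for all $x$. They require

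$$\|T(x,\zeta)-T(x',\zeta)\|\le L_T(\zeta)\|x-x'\|,\qquad \mathbb E[L_T(\zeta)^2]<\infty.\tag{1.2}$$

Since the work of Perdomo et al. [23], the usual regularity condition on $\mathcal D$ has instead been Lipschitz continuity in a Wasserstein distance, most often $W_1$. Lian et al. contrast the two conditions and leave the relaxation of (1.2) open. To compare them, put

$$\kappa_p:=\sup_{x\ne x'}\frac{W_p(\mathcal D(x),\mathcal D(x'))}{\|x-x'\|},\qquad \operatorname{Lip}_p(T):=\sup_{x\ne x'}\frac{\|T(x,\zeta)-T(x',\zeta)\|_p}{\|x-x'\|}.$$

Every source satisfies $\kappa_p\le\operatorname{Lip}_p(T)$. The question is the converse. Sensitivity supplies a separate coupling for each pair of decisions, whereas a source must serve all decisions at once.

The converse holds without loss when $m=1$, by the quantile coupling, and when $d=1$ and $1<p<\infty$, by the superposition principle [18]. It fails in general for $d=m=2$ [14]; see also [15] on pairwise near-optimal couplings. Stability theorems for transport maps give partial results. Optimal transport maps to bounded targets are $1/3$-Hölder in $W_2$, and this exponent is sharp [24]. Shared Brownian noise in Eldan's stochastic localization [10] is used by Klartag and Lehec [12] and by Alberts, Xu and Ye [1], who prove topological equivalence with $W_2$ on compact sets.

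The closest quantitative result is due to Chewi, Eichinger and Pooladian [5]. They show that the Kim–Milman map of a regular target is $W_2$-Lipschitz in $L^2$ up to a logarithm. Their bound needs only one of the two measures to be regular, whereas we assume regularity along the segment of decisions. Stability in $L^\infty$ is known under a uniform bound on differences of score functions [6].

There are two difficulties. For an upper bound, a diffusion sampler passes through infinitely many noise scales, and adding their contributions loses a logarithm. We exhibit the cancellation between scales by writing their sum as two martingales that run in opposite directions of time. For a lower bound, one must defeat every source on every probability space. We do so by moving a small logarithmic spike rapidly through a Gaussian density.

Table 1 lists the resulting bounds.

| Reference | Source | Distributions | Sensitivity | Bound at distance $\delta$ |
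|---|---|---|---|---|
| Lisini [18] | superposition | $d=1$ | $W_p$, $1<p<\infty$ | $\delta$ in $L^p$ |
| Wang and Wang [24] | optimal transport | common bounded support | $W_2$ | $\delta^{1/3}$ in $L^2$ |
| Alberts et al. [1] | diffusion | common bounded support | $W_2$ | $o(1)$ in $L^2$ |
| Chewi et al. [5] | Kim–Milman | regular | $W_2$ | $\delta\log(1/\delta)$ in $L^2$ |
| This paper | diffusion | log-concave | $W_p$, $1<p<\infty$ | $\frac{p^2}{p-1}\delta$ in $L^p$, optimal |
| This paper | diffusion | log-concave | $W_\infty$ | $\delta\log(1/\delta)$ pathwise and locally, optimal |

Table 1: Regularity of latent sources obtained from sensitivity.

### 1.1 Contributions

The upper bounds below hold for log-concave distributions, and with a larger constant for the wider class of Assumption 2.1.

- *Moment bounds.* One sampler $T_*$, which depends on neither $p$ nor $f$, satisfies $\operatorname{Lip}_p(T_*)\le C\frac{p^2}{p-1}\kappa_p$ for all $1<p<\infty$, with an absolute constant $C$ (Theorem 3.1). This order is optimal among all sources, both as $p\to\infty$ and as $p\to1$ (Theorems 4.1 and 4.2). The case $p=1$ is not covered.
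- *Sample-path bounds.* If $\kappa_\infty<\infty$, then (1.2) holds on unit balls up to a logarithmic factor (Theorem 3.2). For some strongly log-concave family with $d=m=2$, no source can reduce the order of this factor (Theorem 4.1). Sensitivity therefore misses (1.2) by exactly one logarithm.
- *Zeroth-order complexity.* For Lipschitz losses and smooth objectives, access to $T_*$ yields the coupled rates of [17] with (1.2) replaced by $\kappa_2<\infty$. We also obtain rates when only $\kappa_p<\infty$ for some $p\in(1,2)$ (Theorem 5.1).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. The conjugate exponent is $q=p/(p-1)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Jacobians are $(Dv)_{ij}=\partial_jv_i$, and the divergence of a matrix field is taken row by row.

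Let $\gamma_t$ be the density of $\mathcal N(0,tI_m)$, and put $\rho^x_t=\mathcal D(x)*\gamma_t$ and $s^x_t=\nabla\log\rho^x_t$.

**Assumption 2.1** (Approximate log-concavity)**.** *Each $\mathcal D(x)$ has some finite exponential moment. There is a function $\lambda\ge0$ with $\Lambda:=\int_0^\infty\lambda(t)\,dt<\infty$ such that $Ds^x_t\preceq\lambda(t)I$ for all $x$ and $t>0$.*

Differentiation gives $Ds_t^x(y)=t^{-2}\operatorname{Cov}(\xi\mid \xi+\sqrt t\,g=y)-t^{-1}I$, where $g$ is an independent standard Gaussian. Hence

$$-t^{-1}I\preceq Ds^x_t\preceq\lambda(t)I.\tag{2.1}$$

Log-concave distributions, including degenerate ones, satisfy the assumption with $\Lambda=0$, since convolution preserves log-concavity. Mixtures of Gaussians with covariance $\sigma^2I$ and centers in a ball of radius $r$ satisfy it with $\lambda(t)=r^2/(\sigma^2+t)^2$, so $\Lambda=r^2/\sigma^2$. Conditions of this type appear in [5, 22].

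### 2.1 The diffusion sampler

Let $\zeta$ be a standard Brownian motion in $\mathbb R^m$. Stochastic localization [9, 10] is the equation

$$\theta^x_\tau=\int_0^\tau\bar\xi_x(r,\theta^x_r)\,dr+\zeta_\tau,\qquad 
\bar\xi_x(\tau,\theta):=\frac{\mathbb E_{\mathcal D(x)}[\xi\, e^{\langle\theta,\xi\rangle-\tau\|\xi\|^2/2}]}{\mathbb E_{\mathcal D(x)}[e^{\langle\theta,\xi\rangle-\tau\|\xi\|^2/2}]}.\tag{2.2}$$

Put $Y^x_t=t\,\theta^x_{1/t}$ and $T_*(x,\zeta)=\lim_{t\downarrow0}Y^x_t$, with value $0$ if the limit does not exist. The next lemma collects standard facts.

**Lemma 2.1.** *Under Assumption 2.1, equation (2.2) has a unique solution, and the following hold.*

*(i) $(Y^x_t)_{t>0}$ has the law of $(\xi+B_t)_{t>0}$, where $\xi\sim\mathcal D(x)$ and $B$ is an independent Brownian motion. Thus $T_*$ is a latent source.*

*(ii) For each $S>0$ there is a Brownian motion $W$, common to all $x$ and independent of $(Y^x_S)_x$, such that*

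$$Y^x_t=Y^x_S+\int_t^Ss^x_r(Y^x_r)\,dr+W_{S-t},\qquad 0<t\le S.\tag{2.3}$$

*For fixed $x$ and $W$, the solution of (2.3) is an $e^\Lambda$-Lipschitz function of its value at time $S$.*

*(iii) As $S\to\infty$, $Y^x_S-Y^{x'}_S$ tends to the difference of the means of $\mathcal D(x)$ and $\mathcal D(x')$.*

*Proof.* The drift is continuous and locally Lipschitz in $\theta$ for $\tau>0$, and also near $(0,0)$ because of the exponential moment. Bound (2.1) excludes explosion. So each continuous path $\zeta$ gives a unique solution, which is measurable in $(x,\zeta)$ as a limit of Euler approximations.

The process $\tau\xi+B_\tau$ solves (2.2) when $\zeta$ is its innovation Brownian motion [9]. Uniqueness and time inversion give (i).

Apply Itô's formula to $\theta_\tau/\tau$ and use $s_t^x(y)=(\bar\xi_x(1/t,y/t)-y)/t$. This gives (2.3) with $W_{S-t}=\int_{1/S}^{1/t}\tau^{-1}d\zeta_\tau$. The Lipschitz bound follows from (2.1) and Gronwall's inequality.

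Finally, $Y^x_S-Y^{x'}_S$ is the average over $[0,1/S]$ of the difference of the two drifts. It tends to $\bar\xi_x(0,0)-\bar\xi_{x'}(0,0)$. □

### 2.2 Curves of distributions and martingale inequalities

**Lemma 2.2** ([2, Theorems 8.2.1 and 8.3.1], [18])**.** *Let $1<p<\infty$, and let $(\nu_\alpha)_{0\le\alpha\le1}$ be a weakly continuous curve of laws with finite $p$th moments.*

*(i) If the curve is $\delta$-Lipschitz in $W_p$, there is a process $X_\alpha\sim\nu_\alpha$ with absolutely continuous paths and $\|\dot X_\alpha\|_p\le\delta$ for almost every $\alpha$.*

*(ii) If $\partial_\alpha\nu_\alpha+\operatorname{div}(v_\alpha\nu_\alpha)=0$ weakly, then $W_p(\nu_0,\nu_1)\le\int_0^1\|v_\alpha\|_{L^p(\nu_\alpha)}\,d\alpha$.*

For a process $M$ on a compact time interval, let $M^*=\sup_u\|M_u\|$, and let $[M]$ be the trace of its total quadratic variation. We use the Burkholder–Davis–Gundy inequality in the following form: a real continuous local martingale with $M_0=0$ satisfies $\|M^*\|_r\le C\sqrt r\,\|[M]^{1/2}\|_r$ for all $r\ge1/2$. See [4] for the growth of the constant. Damped versions such as the next one also appear in [3].

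**Lemma 2.3.** *Let $M$ be a continuous local martingale in $\mathbb R^m$ with $M_0=0$. Let $dR_u=-K_uR_u\,du+dM_u$ and $R_0=0$, where $K\succeq0$ is progressively measurable and integrable in time. For $p\ge1$,*

$$\|R^*\|_p\le C\sqrt p\,\|[M]^{1/2}\|_p,\qquad \|[M]^{1/2}\|_p\le C\sqrt p\,\|M^*\|_p.$$

*Proof.* By stopping, we may assume that $R$, $M$ and $[M]$ are bounded. Itô's formula gives $\|R_u\|^2\le[M]+2I_u$, where $I=\int\langle R,dM\rangle$ and $[I]\le(R^*)^2[M]$. The scalar inequality with $r=p/2$ and the Cauchy–Schwarz inequality give

$$\|R^*\|_p^2\le C\|[M]^{1/2}\|_p^2+C\sqrt p\,\|R^*\|_p\,\|[M]^{1/2}\|_p.$$

This proves the first bound. The second follows in the same way from $[M]\le(M^*)^2+2\big(\int\langle M,dM\rangle\big)^*$. □

## 3 Coupled sampling under Wasserstein sensitivity

We first compute the derivative of the sampler along a segment of decisions. We then deduce the moment and sample-path bounds. Assumption 2.1 is in force throughout this section.

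### 3.1 A forward–backward representation

Fix $1<p<\infty$ with $\kappa_p<\infty$, decisions $x,x'$, and times $0<t_0<S$. Put $\delta=\kappa_p\|x-x'\|$. Apply Lemma 2.2(i) to the curve $\mathcal D(x+\alpha(x'-x))$, and denote its smoothed densities and scores by $\rho^\alpha_t$ and $s^\alpha_t$. Take the process $X$, a standard Gaussian $g$ and a Brownian motion $W$ to be independent, and solve

$$Z^\alpha_t=X_\alpha+\sqrt S\,g+\int_t^Ss^\alpha_r(Z^\alpha_r)\,dr+W_{S-t},\qquad t_0\le t\le S.\tag{3.1}$$

Since $Z^\alpha_S\sim\rho_S^\alpha$, Lemma 2.1 shows that $Z^\alpha$ has the law of $(X_\alpha+B_t)_{t_0\le t\le S}$. We may therefore use two filtrations. As $t$ increases, $Z^\alpha$ is a Brownian motion in its own *forward* filtration. As $u=S-t$ increases, it is a diffusion driven by $W$ in its own *backward* filtration.

For a given $\alpha$, define the smooth vector field

$$v_t(y):=\mathbb E[\dot X_\alpha\mid X_\alpha+B_t=y]=\frac{\mathbb E[\dot X_\alpha\,\gamma_t(y-X_\alpha)]}{\rho^\alpha_t(y)}.$$

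Dropping $\alpha$ from the notation, put

$$V_t=v_t(Z_t),\qquad A_t=Dv_t(Z_t)^\top,\qquad K_t=-Ds_t(Z_t),$$

and let $\Phi$ solve $\frac{d}{dt}\Phi_t=-\Phi_tK_t$ with $\Phi_{t_0}=I$.

The next lemma is the main step. It uses the forward–backward decomposition of Lyons and Zheng [20], and its form resembles martingale representations of Riesz transforms [16].

**Lemma 3.1** (Derivative of the sampler)**.** *Almost surely, $\alpha\mapsto Z^\alpha_{t_0}$ is absolutely continuous. For almost every $\alpha$, its derivative is almost surely*

$$\dot Z_{t_0}=V_{t_0}+\Phi_S(\dot X_\alpha-V_S)+\int_{t_0}^S\Phi_tA_t\,dZ_t+R_{S-t_0}.\tag{3.2}$$

*The integral is an Itô integral in the forward filtration. The process $R$ solves, in the backward filtration,*

$$dR_u=-K_{S-u}R_u\,du+(A_{S-u}-A_{S-u}^\top)\,dW_u,\qquad R_0=0.$$

*Proof.* *Step 1: differentiation.* The derivatives of $\gamma_t$ are bounded for $t\in[t_0,S]$, and $\alpha\mapsto X_\alpha$ is Lipschitz in $L^p$. Hence $s^\alpha_t(y)$ and $Ds_t^\alpha(y)$ are continuous, and locally Lipschitz in $(\alpha,y)$. By (2.1) and Gronwall's inequality, the paths $Z^\alpha$ stay in a random compact set and depend absolutely continuously on $\alpha$.

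For almost every $\alpha$, the variable $\dot X_\alpha$ is both the almost sure derivative and the $L^p$ derivative of $X_\alpha$. Fix such an $\alpha$. Differentiating $\rho_t^\alpha(y)=\mathbb E\gamma_t(y-X_\alpha)$ gives $\partial_\alpha\rho=-\operatorname{div}(\rho v)$, and its gradient may be differentiated in the same way. Therefore

$$\partial_\alpha s=-\nabla\big(\operatorname{div}v+\langle s,v\rangle\big)=-(Ds)v-\big(\operatorname{div}(Dv^\top)+Dv^\top s\big).$$

Let $\Gamma_t$ be the last bracket evaluated at $(t,Z_t)$. Dominated convergence in the difference quotients of (3.1) gives

$$\dot Z_t=\dot X_\alpha-\int_t^SK_r(\dot Z_r-V_r)\,dr-\int_t^S\Gamma_r\,dr.\tag{3.3}$$

*Step 2: two martingale identities.* Both $\rho_t$ and $\rho_tv_t$ solve the heat equation, so $\partial_tv=\frac12\Delta v+(Dv)s$. Itô's formula in the backward filtration yields

$$V_t=V_S+\int_0^{S-t}A_{S-u}^\top\,dW_u.\tag{3.4}$$

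Next take a partition $(r_k)$ of $[t,S]$, and write $\Delta_kZ=Z_{r_{k+1}}-Z_{r_k}$, and likewise $\Delta_kA$. By (3.1),

$$\sum_kA_{r_{k+1}}(W_{S-r_k}-W_{S-r_{k+1}})=-\sum_kA_{r_k}\Delta_kZ-\sum_k\Delta_kA\,\Delta_kZ-\sum_kA_{r_{k+1}}\int_{r_k}^{r_{k+1}}s_r(Z_r)\,dr.$$

Let the mesh tend to zero. The left side converges in probability to a backward Itô integral, and the first sum on the right to a forward one. The second sum converges to the quadratic covariation $\int_t^S\operatorname{div}(Dv_r^\top)(Z_r)\,dr$. Hence

$$-\int_t^S\Gamma_r\,dr=\int_t^SA_r\,dZ_r+\int_0^{S-t}A_{S-u}\,dW_u.\tag{3.5}$$

*Step 3: solving the linear equation.* By (3.3)–(3.5), the process $E_t=\dot Z_t-V_t$ satisfies

$$E_t+\int_t^SK_rE_r\,dr=(\dot X_\alpha-V_S)+\int_t^SA_r\,dZ_r+\int_0^{S-t}(A_{S-u}-A^\top_{S-u})\,dW_u.$$

This linear equation can be solved path by path, separately for each term on the right. At time $t_0$, the first term contributes $\Phi_S(\dot X_\alpha-V_S)$ and the third contributes $R_{S-t_0}$. With $M_t=\int_{t_0}^tA_r\,dZ_r$, variation of constants shows that the second contributes

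$$\Phi_SM_S+\int_{t_0}^S\Phi_tK_tM_t\,dt.$$

The process $\Phi$ is continuously differentiable and adapted to the forward filtration. Integration by parts therefore identifies this expression with the Itô integral $\int_{t_0}^S\Phi_t\,dM_t$. □

### 3.2 Moment bounds

**Theorem 3.1.** *Suppose that Assumption 2.1 holds. For every $1<p<\infty$,*

$$\kappa_p\le\operatorname{Lip}_p(T_*)\le Ce^\Lambda\frac{p^2}{p-1}\,\kappa_p.$$

*In particular, the factor depends only on $p$ when every $\mathcal D(x)$ is log-concave.*

*Proof.* Only the upper bound needs proof, and we may assume $0<\kappa_p<\infty$ and $x\neq x'$. We estimate the four terms of (3.2).

By the Markov property, $v_t(X_\alpha+B_t)$ is the conditional expectation of $\dot X_\alpha$ given $(X_\alpha+B_r)_{r\ge t}$. Hence $V$ is a backward martingale with $\|V_t\|_p\le\delta$. By (3.4), its quadratic variation is $Q=\int_{t_0}^S\|A_t\|_F^2\,dt$. Doob's inequality and Lemma 2.3 give

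$$\|Q^{1/2}\|_p\le C\sqrt p\,q\,\delta.$$

Since $K_t\succeq-\lambda(t)I$, we have $\|\Phi_t\|\le e^\Lambda$. The first two terms of (3.2) thus have total $L^p$ norm at most $3e^\Lambda\delta$.

The third term is the final value of a local martingale with quadratic variation at most $e^{2\Lambda}Q$. For the fourth, the process $\exp(-\int_{S-u}^S\lambda)\,R_u$ solves an equation as in Lemma 2.3, with damping $K+\lambda I\succeq0$ and driving quadratic variation at most $4Q$. By that lemma, each of these two terms has $L^p$ norm at most $Ce^\Lambda\sqrt p\,\|Q^{1/2}\|_p$. Integrating over $\alpha$ gives

$$\|Z^1_{t_0}-Z^0_{t_0}\|_p\le Ce^\Lambda pq\,\delta,\tag{3.6}$$

uniformly in $t_0$ and $S$.

It remains to pass from $Z$ to the sampler. The variables $Z^0_S$ and $Y^x_S$ have the same law. Using additional independent randomness, draw $(X,g)$ from its conditional law given $Z^0_S=Y^x_S$, and use the $W$ of Lemma 2.1(ii) in (3.1). This $W$ is independent of $(X,g)$, and $Z^0=Y^x$ on $[t_0,S]$. By Lemma 2.1(ii),

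$$\|Y^{x'}_{t_0}-Z^1_{t_0}\|\le e^\Lambda\big(\|Y^{x'}_S-Y^x_S\|+\|X_1-X_0\|\big).$$

Let $\Omega_S$ be the event $\|Y^{x'}_S-Y^x_S\|\le2\delta$. Together with (3.6), this yields

$$\big\|\mathbf 1_{\Omega_S}(Y^{x'}_{t_0}-Y^x_{t_0})\big\|_p\le Ce^\Lambda pq\,\delta.$$

The two means differ by at most $\delta$, so $\mathbf 1_{\Omega_S}\to1$ by Lemma 2.1(iii). Apply Fatou's lemma as $S\to\infty$, and again as $t_0\downarrow0$. □

### 3.3 Sample-path bounds

**Theorem 3.2.** *Suppose that Assumption 2.1 holds and $\kappa_\infty<\infty$. On every ball of radius one, $T_*$ has a version satisfying*

$$\|T_*(x,\zeta)-T_*(x',\zeta)\|\le L_T(\zeta)\,\|x-x'\|\log\frac4{\|x-x'\|},\qquad \|L_T\|_2\le Cde^\Lambda\kappa_\infty.$$

*Proof.* We use standard chaining, writing $T_*(x)$ for $T_*(x,\zeta)$. Theorem 3.1 with $p=u$ and Markov's inequality give, for $\sigma=Ce^\Lambda\kappa_\infty$,

$$\mathbb P\big(\|T_*(x)-T_*(x')\|>\sigma u\|x-x'\|\big)\le e^{-u},\qquad u\ge2.$$

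For $k\ge0$, choose nested $2^{1-k}$-nets $\mathcal N_k$ of the ball with $|\mathcal N_k|\le e^{Cd(k+1)}$. Let $D_k$ be the largest increment of $T_*$ between points of $\mathcal N_{k+1}$ at distance at most $6\cdot2^{-k}$. Put $D=\sup_k2^kD_k/(k+1)$. A union bound with $u=(k+1)(Cd+w)$ gives

$$\mathbb P\big(D>6\sigma(Cd+w)\big)\le2e^{-w},\qquad w\ge1.$$

Thus $\|D\|_2\le Cd\sigma$.

Let $x,x'\in\bigcup_j\mathcal N_j$ satisfy $2^{-k}<\|x-x'\|\le2^{1-k}$. Passing through their nearest points in the nets $\mathcal N_j$, $j\ge k$, bounds the increment by $3\sum_{j\ge k}D_j\le C(k+1)2^{-k}D$. This proves the claim on a dense set with $L_T=CD$. The continuous extension is a version of $T_*$ because $\operatorname{Lip}_2(T_*)<\infty$. □

**Remark 3.1.** Some condition on the shape of the distributions is necessary, as a square-root example of the kind used in [14] shows. For $x\in\mathbb C$, let $\mathcal D(x)$ be uniform on the square roots of $x|x|$, so that $\kappa_\infty\le1$. If a source had $\operatorname{Lip}_p(T)<\infty$ for some $p>1$, Kolmogorov's criterion would give a continuous square root on the unit circle.

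## 4 Lower bounds for arbitrary latent sources

In this section $d=m=2$ and $\gamma=\gamma_1$. A density $\rho$ is called *nearly Gaussian* if $\gamma/2\le\rho\le2\gamma$ and $\frac12I\preceq-\nabla^2\log\rho\preceq2I$. This holds whenever $\rho=(1-\int h)\gamma+h$, where $h$ is supported in the disc of radius two and $\|h\|_{C^2}$ is below a small absolute constant. The construction is motivated by the fact that $\operatorname{div}v=h$ need not have a Lipschitz solution for bounded $h$ [21], although we do not use that result.

### 4.1 A moving perturbation

Fix a smooth probability density $b$ supported in the unit disc. For $n\ge3$ put $r_n=e^{-n}$. Choose smooth $\psi_n:(0,\infty)\to[0,1]$, supported in $[r_n,1]$ and equal to one on $[er_n,1/e]$, with $|r\psi_n'(r)|\le C$. Define a bump and a logarithmic spike by

$$b_n(y)=r_n^{-2}b(y/r_n),\qquad \ell_n(y)=\int_{\|y\|}^\infty\psi_n(r)\frac{dr}r.$$

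Both are nonnegative, supported in the unit disc, and of $C^2$ norm at most $Cr_n^{-4}$. Moreover,

$$\int b_n=1,\qquad\int\ell_n\le\frac\pi2,\qquad\int b_n\ell_n\ge n-2.\tag{4.1}$$

Define the symmetric matrix fields

$$J[b_n]=b_nI,\qquad J[\ell_n](y)=\psi_n(\|y\|)\Big(I-\frac{yy^\top}{\|y\|^2}\Big).$$

Direct differentiation gives $\operatorname{div}J[\ell_n]=-\psi_n(\|y\|)\,y/\|y\|^2$. Hence, for $h\in\{b_n,\ell_n\}$ and $1\le r\le\infty$,

$$\operatorname{div}J[h]=\nabla h,\qquad\|J[\ell_n]\|_{L^r}\le\pi,\qquad\|J[b_n]\|_{L^r}\le Ce^{2n(1-1/r)}.\tag{4.2}$$

The spike has height of order $n$, yet a bounded flux suffices to move it. Indeed, along a Lipschitz path $z(\alpha)$,

$$\partial_\alpha h(\cdot-z)+\operatorname{div}\big(J[h](\cdot-z)\,\dot z\big)=0.\tag{4.3}$$

The next lemma shows that every source still pays for the full height.

**Lemma 4.1.** *Let $\{h,\phi\}=\{b_n,\ell_n\}$ and $a>0$. For $\|z\|\le1$, let $U(z)$ be jointly measurable random vectors with densities $\rho^\circ+a\,h(\cdot-z)\le1$, where $\rho^\circ$ does not depend on $z$. Put $\Delta(z)=b(z)(U(z)-U(0))/a$, extended by zero, and*

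$$\mathcal I=\mathbb E\int\langle\nabla\phi(U(0)-z),\Delta(z)\rangle\,dz.$$

*Suppose that $\sup_z\|U(z)-U(0)\|_r<\infty$ for some $r\in(1,2]$. Then*

$$n\le C+\mathcal I+\frac{C}{a\,r_n^4}\sup_z\mathbb E\|U(z)-U(0)\|^r.\tag{4.4}$$

*If $1<p<\infty$ and $\|U(z)-U(z')\|_p\le Ka\|z-z'\|$ for all $z,z'$, then also $|\mathcal I|\le CK\|J[\phi]\|_{L^q}$.*

*Proof.* The marginal laws and (4.1) give

$$\frac1a\int b(z)\,\mathbb E\big[\phi(U(z)-z)-\phi(U(0)-z)\big]dz=\int\phi h-\iint b(z)\phi(y-z)h(y)\,dy\,dz\ge n-C.$$

The first-order Taylor remainder of $\phi$ for an increment $w$ is at most $Cr_n^{-4}\min(\|w\|,\|w\|^2)\le Cr_n^{-4}\|w\|^r$. This proves (4.4).

Under the additional hypothesis, $\Delta$ is a $CK$-Lipschitz map from $\mathbb R^2$ to $L^p$ that vanishes outside the unit disc. Substitute $\nabla\phi=\operatorname{div}J[\phi]$ in $\mathcal I$, write each derivative as a limit of difference quotients, and shift $z$. With $e_1,e_2$ the coordinate vectors, we get

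$$\mathcal I=\lim_{\tau\to0}\sum_{j=1}^2\int\mathbb E\Big\langle J[\phi](U(0)-z)e_j,\frac{\Delta(z+\tau e_j)-\Delta(z)}\tau\Big\rangle dz.$$

The density of $U(0)$ is at most one, so $\|J[\phi](U(0)-z)\|_q\le\|J[\phi]\|_{L^q}$. Hölder's inequality completes the proof. □

### 4.2 Optimality of the upper bounds

**Theorem 4.1.** *There is a family $(\mathcal D(x))_{x\in\mathbb R^2}$ of nearly Gaussian planar distributions with $\kappa_\infty\le C$ such that every latent source $T$ has the following properties.*

*(i) $\operatorname{Lip}_p(T)\ge cp$ for all $2\le p<\infty$.*

*(ii) Let $\omega$ be nondecreasing with $\omega(\delta)=o(\delta\log(1/\delta))$ as $\delta\downarrow0$. Then no $L_T\in L^2$ satisfies $\|T(x,\zeta)-T(x',\zeta)\|\le L_T(\zeta)\,\omega(\|x-x'\|)$ on the unit disc.*

*In particular, no latent source satisfies (1.2).*

*Proof.* Let $\Theta$ be the radial map that sends radius $r$ to $\min(r,(2-r)_+)$. It is 1-Lipschitz, equals the identity on the unit disc, and vanishes outside the disc of radius two. For a small absolute constant $c_0$, put

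$$a_n=c_0r_n^5,\qquad x_n=(2^{-n},0),\qquad z_n(x)=\Theta\big((x-x_n)/a_n\big).$$

Let $\mathcal D(x)$ have density

$$\rho_x=\Big(1-\sum_{n\ge3}a_n\int\ell_n\Big)\gamma+\sum_{n\ge3}a_n\,\ell_n(\cdot-z_n(x)).$$

The last sum has $C^2$ norm at most $Cc_0$, so $\rho_x$ is nearly Gaussian.

The closed discs of radius $2a_n$ about the points $x_n$ are disjoint. Along any segment of decisions we therefore have $\sum_na_n\|\dot z_n\|\le\|\dot x\|$. By (4.3), the continuity equation holds with velocity

$$\rho_x^{-1}\sum_na_nJ[\ell_n](\cdot-z_n)\,\dot z_n.$$

This field vanishes outside the disc of radius two, and $\rho_x\ge c$ inside it. It is thus bounded by $C\|\dot x\|$. Lemma 2.2(ii), with $p\to\infty$, gives $\kappa_\infty\le C$.

Now apply Lemma 4.1 to $U(z)=T(x_n+a_nz,\zeta)$, with $h=\ell_n$, $\phi=b_n$, $a=a_n$ and $r=2$.

For (i), put $K=\operatorname{Lip}_p(T)$ and $n=\lceil p\rceil+1\le2p$. We may assume $K\le n$. By (4.2), $\|J[b_n]\|_{L^q}\le Ce^{2n/p}\le C$. Hence

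$$n\le C+CK+Ce^{-n}K^2\le C(1+K).$$

The mean of this fixed family is not constant, so $K\ge c$. It follows that $n\le CK$.

For (ii), suppose that such an $L_T$ exists. The oscillation of $\Delta$ on any disc of radius $r_n$ is at most $CL_T[\omega(2a_nr_n)+r_n\omega(a_n)]/a_n$. The field $\nabla b_n$ is supported in a disc of that radius, has integral zero, and has $L^1$ norm at most $C/r_n$. Consequently,

$$|\mathcal I|\le C\,\mathbb E[L_T]\Big(\frac{\omega(2a_nr_n)}{a_nr_n}+\frac{\omega(a_n)}{a_n}\Big)=o(n).$$

The last term of (4.4) is at most $C\,\mathbb E[L_T^2]\,\omega(a_n)^2/(a_nr_n^4)=\mathcal O(n^2e^{-n})$. Thus (4.4) gives $n\le o(n)$, a contradiction. □

Exchanging the bump and the spike settles the other end of the range.

**Theorem 4.2.** *For each $1<p\le2$ there is a family $(\mathcal D(x))_{x\in\mathbb R^2}$ of nearly Gaussian planar distributions with $\kappa_p\le C$ such that every latent source satisfies $\operatorname{Lip}_p(T)\ge c/(p-1)$.*

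*Proof.* Let $n=\lceil q\rceil+1\le2q$. Choose $0<a\le c_0r_n^5$ so small that $a^{p-1}n^2\le r_n^4$, and put

$$\rho_x=(1-a)\gamma+a\,b_n(\cdot-\Theta(x/a)).$$

These densities are nearly Gaussian. As above, (4.2), (4.3) and Lemma 2.2(ii) give $\kappa_p\le C\|J[b_n]\|_{L^p}\le Ce^{2n/q}\le C$.

Let $K=\operatorname{Lip}_p(T)$. The mean of $\mathcal D(x)$ moves at unit speed near the origin, so $K\ge1$. We may assume $K\le n$. Apply Lemma 4.1 to $U(z)=T(az,\zeta)$, with $h=b_n$, $\phi=\ell_n$ and $r=p$. It gives

$$n\le C+CK+Ca^{p-1}r_n^{-4}K^p\le CK.$$

Since $n\ge1/(p-1)$, the claim follows. □

## 5 Zeroth-order methods with the diffusion sampler

Although sensitivity does not give (1.2), Theorem 3.1 gives everything that the optimization analysis needs.

**Assumption 5.1.** *The loss satisfies $|f(x,\xi)-f(x',\xi')|\le L_x\|x-x'\|+L_\xi\|\xi-\xi'\|$. The objective has an $L$-Lipschitz gradient, and $F(x_1)-\inf F\le\Delta_0$ for some $\Delta_0>0$.*

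We use the coupled estimator of [17] with the source $T_*$. For $u\sim\mathcal N(0,I_d)$ independent of $\zeta$, put $w^\pm=w\pm\mu u$ and

$$G(w)=\frac{f(w^+,T_*(w^+,\zeta))-f(w^-,T_*(w^-,\zeta))}{2\mu}\,u.$$

The update is normalized momentum, optionally with implicit gradient transport (IGT). Its analysis follows [7, 8, 17].

**Algorithm 5.1** Momentum with diffusion-coupled sampling

Input: $x_0=x_1$, stepsize $\eta$, momentum $\beta\in(0,1]$, radius $\mu$, horizon $N$.

1. Let $g_1$ be the average of $\lceil1/\beta\rceil$ independent copies of $G(x_1)$.
2. For $k=1,\dots,N$:
   - If $k\ge2$, set $w_k=x_k$, or $w_k=x_k+\frac{1-\beta}\beta(x_k-x_{k-1})$ with IGT. Using a fresh pair $(u,\zeta)$, set $g_k=(1-\beta)g_{k-1}+\beta G(w_k)$.
   - Set $x_{k+1}=x_k-\eta g_k/\|g_k\|$, with $0/0=0$.

Output: $\hat x$ drawn uniformly from $x_1,\dots,x_N$.

**Theorem 5.1.** *Suppose that Assumptions 2.1 and 5.1 hold, and that $\kappa_p<\infty$ for some $1<p\le2$. Put $\sigma=4d(L_x+Ce^\Lambda pq\,\kappa_pL_\xi)$, with $C$ from Theorem 3.1. For $0<\epsilon\le\sigma$, take*

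$$\mu=\frac{\epsilon}{L\sqrt d},\qquad\beta=(\epsilon/\sigma)^q,\qquad N=\Big\lceil\frac{\Delta_0}{\eta\epsilon}\Big\rceil.$$

*Then $\mathbb E\|\nabla F(\hat x)\|\le10\epsilon$ in each of the following cases.*

*(i) IGT is not used and $\eta=\beta\epsilon/L$. The number of loss evaluations is $\mathcal O(d^q\epsilon^{-2-q})$.*

*(ii) $F$ has an $H$-Lipschitz Hessian, IGT is used, and $\eta=\min\{\beta\sqrt{\epsilon/H},\epsilon/L\}$. The number of loss evaluations is $\mathcal O(d^q\epsilon^{-3/2-q})$.*

*For $p=2$, these bounds are $\mathcal O(d^2\epsilon^{-4})$ and $\mathcal O(d^2\epsilon^{-3.5})$.*

*Proof.* The marginals are exact, so $\mathbb EG(w)=\mathbb E\nabla F(w+\mu u)$. This is within $L\mu\sqrt d=\epsilon$ of $\nabla F(w)$. Condition on $u$ and apply Theorem 3.1. Since $(\mathbb E\|u\|^{2p})^{1/p}\le2d$, we obtain $\|G(w)-\mathbb EG(w)\|_p\le\sigma$.

The error $e_k=g_k-\nabla F(x_k)$ satisfies

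$$e_k=(1-\beta)e_{k-1}+\beta\big(G(w_k)-\nabla F(w_k)\big)+t_k,$$

where $t_k=(1-\beta)\nabla F(x_{k-1})+\beta\nabla F(w_k)-\nabla F(x_k)$. In case (i), $\|t_k\|\le L\eta=\beta\epsilon$. In case (ii), $x_k=(1-\beta)x_{k-1}+\beta w_k$, so the linear Taylor terms cancel and $\|t_k\|\le H\eta^2/\beta\le\beta\epsilon$.

Unroll the recursion. The terms $t_k$ contribute at most $\epsilon$, and so does the bias. The centered errors are martingale differences whose weights sum to one and are each at most $\beta$. The von Bahr–Esseen inequality $\mathbb E\|\sum_iM_i\|^p\le2\sum_i\mathbb E\|M_i\|^p$ bounds their expected contribution by $2\beta^{1/q}\sigma=2\epsilon$. Hence $\mathbb E\|e_k\|\le4\epsilon$.

Finally, smoothness gives

$$F(x_{k+1})\le F(x_k)-\eta\|\nabla F(x_k)\|+2\eta\|e_k\|+L\eta^2/2.$$

Summing over $k$ yields $\mathbb E\|\nabla F(\hat x)\|\le\Delta_0/(\eta N)+8\epsilon+\epsilon/2\le10\epsilon$. The algorithm uses at most $2(N+\lceil1/\beta\rceil)$ evaluations, which gives the stated orders. □

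**Remark 5.1.** Like the coupled results of [17], Theorem 5.1 assumes access to a simulator. Running $T_*$ requires the posterior means in (2.2), and we count neither their cost nor discretization error. We claim no improvement for the sample-only oracle. Condition (1.2) implies $\kappa_2<\infty$, and Theorem 4.1 shows that the converse fails. When a source satisfying (1.2) is available, the method of Kornowski and Shamir [13] has a better dependence on $d$.

## 6 Conclusions

For log-concave decision-dependent distributions, $W_p$-sensitivity is equivalent to the existence of an $L^p$-Lipschitz latent source for every $1<p<\infty$. The worst-case loss is of order $p^2/(p-1)$, and the shared-noise diffusion sampler attains it for all $p$ at once. At the pathwise endpoint the equivalence fails, and the optimal local modulus is $\delta\log(1/\delta)$. The coupled zeroth-order rates survive this failure because they need only moments. We leave open the case $p=1$, the best dependence on $d$ in Theorem 3.2, and discrete distributions.
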